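# Moments and Shortest Trajectories for Measures with a Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a measure on $[0,1]^2$ whose $t$-marginal is Lebesgue measure. Its moments decide whether it is supported on a trajectory $\{(t,x(t))\}$, but any finite number of them can be reproduced by some trajectory. We ask how long that trajectory must be. If $\mu$ has a positive $C^2$ density, the shortest trajectory with the same moments up to degree $n$ has length $n+O(1)$. Length $n+O(1)$ also suffices to reproduce the first $n+1$ Legendre–Fourier coefficients of all the conditional moments of $\mu$. For this second problem, outside a borderline case, the least total variation is $n+1+\kappa+o(1)$, where $\kappa$ is an integer determined by an inequality for conjugate functions. For Lebesgue measure on the square it is exactly $n+1$, and an optimal trajectory is traced by zeros of Jacobi polynomials.

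*Key words:* moment problem; Legendre–Fourier series; orthogonal polynomials; total variation

*Mathematics Subject Classification:* 42C05; 44A60; 41A55; 30J10

## 1 Introduction

This paper deals with what a truncated moment sequence says about the curves that can carry it. Let $d\mu(x,t)=\psi(dx|t)\,dt$ be a probability measure on $[0,1]^2$, with moments $\gamma_i(j)=\int x^it^j\,d\mu$. Lasserre [12] gave conditions for $\mu$ to be supported on a trajectory, in terms of the Legendre–Fourier coefficients of the functions $f_i(t)=\int x^i\psi(dx|t)$. He also asked what can be said from finitely many moments.

By Lyapunov's convexity theorem, finitely many moments of $\mu$ are always shared by some measurable trajectory. So they can never exclude a trajectory, although they can force it to be long. This suggests the following problem. Find the least total variation

- $V_n(\mu)$ of a trajectory with the moments $\gamma_i(j)$ for $i+j\le n$, and
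- $V_n^*(\mu)$ of a trajectory with the moments $\gamma_i(j)$ for $j\le n$ and *all* $i$.

The second requirement says that, for every $i$, the functions $x(t)^i$ and $f_i(t)$ have the same first $n+1$ Legendre–Fourier coefficients. Clearly $V_n\le V_n^*$. The length of a graph, with its jumps filled in, differs from its total variation by at most $1$. We are not aware of earlier work on either quantity.

**Motivation.** The problem arises in two settings.

– *Optimal control.* A measure $\mu$ is a relaxed control, and ordinary controls imitate it by chattering. Rounding schemes such as [16] do so approximately. The quantity $V_n^*$ is the amount of chattering needed to reproduce *exactly* every integral $\int\ell(x,t)\,d\mu$ in which $\ell$ is polynomial of degree $n$ in time, with arbitrary dependence on the control. This complements [9, 14], which recover a graph from moments that are known to come from one.

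– *Cubature along curves.* A trajectory admissible for $V_n$ turns integration against $\mu$ into integration in time, exactly up to degree $n$. Lissajous curves do this for the product Chebyshev measure [2]. Design curves, which carry arc length, do it for the invariant measures of spheres and tori, and their lengths are studied in [4, 5, 10]. Here the density is arbitrary and there is no symmetry to exploit.

**Contribution.** For every positive $C^2$ density we prove that
$$V_n(\mu)=n+O(1),\qquad V_n^*(\mu)=n+O(1).$$
Thus the leading term does not depend on the density, and infinitely many additional constraints cost only a bounded amount. We also find the next term of $V_n^*$. We attach to $\mu$ numbers $\Lambda_0\ge\Lambda_1\ge\cdots$ tending to $0$. If none of them equals $1$, then
$$\lim_{n\to\infty}\big(V_n^*(\mu)-n\big)=1+\#\{K:\Lambda_K>1\}.$$

Each sublevel set $\{t:x(t)\le y\}$ of a trajectory admissible for $V_n^*$ solves an $L$-moment problem. For a single level the theory is classical. Markov's solution by the exponential transform is in [1, 11], and solutions with extra switching points are related to [15]. We produce ours by multipoint Padé approximation, as in [8]. The description of such a set as a phase-modulated square wave is close to Logan's click modulation [13].

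The new difficulty is that a continuum of these sets must be *nested*, and Markov's minimal solutions need not be. We show that a bounded number of extra switching points restores nestedness, and we determine how many are required.

## 2 Notation, definitions and preliminary results

### 2.1 Notation and definitions

A *trajectory* is a measurable function $x:[0,1]\to[0,1]$, and $\mu_x=\delta_{x(t)}\,dt$ is the associated measure. Let $\operatorname{Var}(x)$ be its essential total variation on $(0,1)$. Let $N_x(y)=\operatorname{Var}(1_{\{x\le y\}})$ be the number of times it crosses the level $y$. The coarea formula reads
$$\operatorname{Var}(x)=\int_0^1N_x(y)\,dy. \tag{2.1}$$
If $N_x(y)\le l$, some nonzero polynomial of degree at most $l$ is nonnegative a.e. on $\{x\le y\}$ and nonpositive a.e. elsewhere. We say that it *separates* the level $y$. A *zigzag with $N$ laps* is a continuous trajectory made of $N$ strictly monotone pieces, each with range $[0,1]$. Its variation is $N$.

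Put $F_y(t)=\psi([0,y]\,|\,t)$. Measures on $[0,1]$ are determined by their moments, so $x$ is admissible for $V_n^*$ if and only if
$$\int_{\{x\le y\}}t^j\,dt=\int_0^1t^jF_y(t)\,dt,\qquad j\le n,\quad 0<y<1. \tag{2.2}$$
If (2.2) holds and $0<F_y<1$, then no polynomial of degree at most $n$ separates $y$, and so
$$N_x(y)\ge n+1. \tag{2.3}$$

Write $t=(1+\cos\theta)/2$ and $\zeta=e^{\mathrm i\theta}$. This identifies functions on $[0,1]$ with even functions on the unit circle. Let $H^2$ and $H^\infty$ be the Hardy spaces of the disc, and let $d\omega=dt/(\pi\sqrt{t(1-t)})$.

Conjugation $g\mapsto\widetilde g$ sends $\cos j\theta$ to $\sin j\theta$. When $\widetilde g$ is viewed as a function of $t$ we take $0\le\theta\le\pi$. Put $g[t,s]=(g(t)-g(s))/(t-s)$. For $g\in L_2(\omega)\cap C^1(0,1)$,
$$\widetilde g(s)=\sqrt{s(1-s)}\int g[t,s]\,d\omega(t). \tag{2.4}$$
In particular $\|\widetilde g\|_\infty\le\|g'\|_\infty/2$. For $g\in C^2[0,1]$, the finite Hilbert transform is
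$$Hg(t)=\mathrm{p.v.}\!\int_0^1\frac{g(s)}{t-s}\,ds=g(t)\log\frac t{1-t}-\int_0^1g[t,s]\,ds. \tag{2.5}$$
It satisfies the inversion formula $\widetilde{Hg}=\pi g$ on $(0,1)$ [18, Section 4.3].

### 2.2 Some preliminary results

We use four classical facts. Put $\Delta_k(y)=\sqrt{y(1-y)}/k+1/k^2$ for $k\ge1$.

**Proposition 2.1.** *There is an absolute constant $C$ such that the following hold.*

*(a) For $y\in[0,1]$ there are polynomials $\varphi^\pm$ of degree at most $k$ with $\varphi^-\le1_{[0,y]}\le\varphi^+$ on $[0,1]$ and $\int_0^1(\varphi^+-\varphi^-)\le C\Delta_k(y)$.*

*(b) If $\deg q\le k$, then $\int_0^1\Delta_k|q'|\le C\int_0^1|q|$.*

*(c) If $v\ge0$ is integrable on the circle, the infimum of $\int|g|^2v\,\frac{d\theta}{2\pi}$ over polynomials $g$ with $g(0)=1$ equals $\exp\int\log v\,\frac{d\theta}{2\pi}$.*

*(d) Among the functions in $H^\infty$ with prescribed first $K+1$ Taylor coefficients, exactly one has least norm. It is a constant times a Blaschke product of degree at most $K$.*

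In (a) one takes the Markov–Stieltjes polynomials, for which the integral is the Legendre Christoffel function [6]. Part (b) is the Markov–Bernstein inequality in $L_1$ [3, Section 8.4]. Parts (c) and (d) are the theorems of Szegő and of Carathéodory–Fejér [7, Chapter IV].

The first lemma extends (2.3) to finitely many moments.

**Lemma 2.2.** *Let $\mu$ have a density $\rho$ with $c\le\rho\le1/c$. There is a constant $C_1=C_1(c)$ with the following property. If $\mu_x$ has the moments $\gamma_i(j)$ for $i\le k$ and $j\le l$, where $l\ge1$ and $k\ge C_1/\sqrt{y(1-y)}$, then $N_x(y)\ge l+1$.*

**Proof.** Suppose that $q$ separates $y$, with $\deg q\le l$ and $\int_0^1|q|=1$. Since $F_y\ge cy$ and $1-F_y\ge c(1-y)$,
$$I:=\int_0^1q\,(1_{\{x\le y\}}-F_y)\,dt\ge c\,y(1-y).$$
Take $\varphi^\pm$ from Proposition 2.1(a) and put $b=\varphi^+-\varphi^-$. Define the measures
$$d\sigma=b(x(t))\,dt,\qquad d\tau=\Big(\int_0^1 b(s)\rho(s,t)\,ds\Big)dt.$$
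The polynomial $q(t)\varphi^-(x)$ has the same integral under $\mu_x$ and $\mu$. Hence
$$I=\int q(t)\,(1_{[0,y]}-\varphi^-)(x)\,d(\mu_x-\mu)\le\int|q|\,d(\sigma+\tau).$$

The density of $\tau$ is at most $\eta:=C\Delta_k(y)/c$. Moreover $\sigma$ and $\tau$ have the same moments up to degree $l$. Proposition 2.1(a), applied in the variable $t$, therefore gives $|(\sigma-\tau)([0,s])|\le C\eta\Delta_l(s)$. Integrating by parts and using Proposition 2.1(b), we get $\int|q|\,d(\sigma-\tau)\le C^2\eta$.

Thus $c\,y(1-y)\le(2+C^2)\eta$. Since $\Delta_k(y)\le(C_1^{-1}+C_1^{-2})\,y(1-y)$, this is impossible for large $C_1$. ∎

Next we construct solutions of the $L$-moment problem that depend on a free positive polynomial.

**Lemma 2.3.** *Let $F\in C^2[0,1]$ with $0<F<1$, and let $r$ be a polynomial of degree at most $K$ that is positive on $[0,1]$. Let $p\in\{0,1\}$ and $m\ge K+1$, and define the weights*
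$$W^\pm=t^{\mp p}\,e^{\pm HF}\,\frac{\sin\pi F}{\pi r}.$$
*Let $b_1<\dots<b_m$ be the zeros of the orthogonal polynomial of degree $m$ for $W^+$. Let $a_{1+p}<\dots<a_m$ be the zeros of the orthogonal polynomial of degree $m-p$ for $W^-$, and put $a_1=0$ if $p=1$. Then $a_1<b_1<\dots<a_m<b_m$, and the set $E=\bigcup_k[a_k,b_k]$ satisfies*
$$\int_Et^j\,dt=\int_0^1t^jF\,dt,\qquad j\le2m-p-K-1.$$

**Proof.** The function $\Phi(z)=\exp\int_0^1\frac{F(s)}{z-s}\,ds$ is holomorphic and nonzero off $[0,1]$. Its boundary values are $\Phi(t\pm\mathrm i0)=e^{HF\mp\mathrm i\pi F}$. Its modulus is comparable to $|z|^{F(0)}$ near $0$ and to $|z-1|^{-F(1)}$ near $1$. So both weights are integrable, and with $R(z)=z^pr(z)$ Cauchy's formula gives
$$\Phi(z)=1+\int_0^1\frac{R(s)W^+(s)}{z-s}\,ds.$$

Put $B(z)=\prod_k(z-b_k)$ and
$$A(z)=B(z)+\int_0^1\frac{B(z)R(s)-B(s)R(z)}{z-s}\,W^+(s)\,ds.$$
Then $A$ is a monic polynomial of degree $m$. By the orthogonality of $B$,
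$$B\Phi-A=R(z)\int_0^1\frac{B(s)W^+(s)}{z-s}\,ds=R(z)\,O(z^{-m-1}),\qquad z\to\infty. \tag{2.6}$$
The residue of $A/B$ at $b_k$ is $R(b_k)\lambda_k$, where $\lambda_k>0$ is the Gauss weight of $W^+$ at $b_k$. These residues are positive, so $A$ has one zero to the left of $b_1$ and one in each interval $(b_{k-1},b_k)$. If $p=1$, then $A(0)=B(0)\Phi(0-)=0$. In both cases we may write $A=z^pA_1$.

By (2.6), the function $(A/\Phi-B)/r$ is holomorphic off $[0,1]$ and is $O(z^{p-m-1})$ at infinity. Its endpoint singularities are integrable, and its jump across $(0,1)$ is $2\pi\mathrm iA_1W^-$. Hence $\int t^jA_1W^-dt=0$ for $j<m-p$. So the zeros of $A$ are the $a_k$.

Finally, $A/B=\exp\int_E\frac{ds}{z-s}$, and (2.6) gives $\Phi-A/B=O(z^{K+p-2m-1})$. Taking logarithms and expanding at infinity yields the moment identities. ∎

We shall need Szegő's asymptotics for weights that vary with the degree and whose limit may fail to be integrable. The usual $L_2$ argument [17, Chapter XII] adapts as follows.

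**Lemma 2.4.** *Let $m\to\infty$ along a sequence, and let $W_m$ be integrable weights that converge pointwise on $(0,1)$. Assume that, for some constant $M$,*
$$M^{-1}t^2(1-t)^2\le W_m(t)\le M\,t^{-2}(1-t)^{-2}.$$
*Let $B_m$ be the monic orthogonal polynomial of degree $m$ for $W_m$. Then the probability measures proportional to $B_m^2W_m\,dt$ converge weakly to $\omega$.*

**Proof.** Let $v_m$ be the multiple of $W_m|\sin\theta|$ with $\int\log v_m\,d\theta=0$. By dominated convergence, $\log v_m$ converges pointwise and in $L_2$ to a function $\log v$. Let $D_m\in H^2$ be the outer function with $|D_m|^2=v_m$ and $D_m(0)=1$. Put
$$h_m=(4\zeta)^mB_m\Big(\frac{(1+\zeta)^2}{4\zeta}\Big)D_m,\qquad U_m=\zeta^{2m}D_m/\overline{D_m}.$$
Then $h_m\in H^2$, $h_m(0)=1$, and $h_m=U_m\overline{h_m}$ on the circle. So $\langle h_m,1\rangle=\langle h_m,U_m\rangle=1$ in $L_2(d\theta/2\pi)$.

The functions $D_m/\overline{D_m}=\exp(\mathrm i\,\widetilde{\log v_m})$ converge in $L_2$, so $U_m\to0$ weakly. Therefore
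$$\|h_m-1-U_m\|^2=\|h_m\|^2-2+o(1).$$

Let $g=(1-\zeta^2)^2g_1$, where $g_1$ is a real polynomial with $g_1(0)=1$. The functions $|g|^2v_m$ are uniformly bounded. For $m>\deg g$, the function $2\operatorname{Re}(\zeta^{-m}g)$ is $4^m$ times a monic polynomial of degree $m$ in $t$. The minimality of $B_m$ then gives
$$\limsup_m\|h_m\|^2\le2\int|g_1|^2\,|1-\zeta^2|^4\,v\,\frac{d\theta}{2\pi}.$$
By Proposition 2.1(c), the infimum of the right side is $2$. Real polynomials $g_1$ suffice here because $v$ is even.

Hence $\|h_m-1-U_m\|\to0$. Since $|1+U_m|^2\to2$ weakly, $|h_m|^2d\theta\to2\,d\theta$ weakly. In the variable $t$ this is the assertion. ∎

## 3 Main result

Assume that $d\mu=\rho(x,t)\,dx\,dt$, where $\rho$ is positive and of class $C^2$ on $[0,1]^2$ and $\int_0^1\rho(x,t)\,dx=1$ for all $t$. Write $\rho_y=\rho(y,\cdot)$, and let a dot denote $\partial/\partial y$. Thus $\dot F_y=\rho_y$. Put
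$$u_y(t)=\frac{\sin\pi F_y(t)}{\sin\pi y}.$$
We have $F_y(t)=y\int_0^1\rho(ys,t)\,ds$, and a similar formula holds for $1-F_y$. So $u$ extends to a positive $C^2$ function on the closed square.

**Definition 3.1.** For $K\ge0$, let $\mathcal R_K$ be the set of Lipschitz maps $y\mapsto r_y$ from $[0,1]$ to the polynomials of degree at most $K$ that are positive on $[0,1]$. For $r\in\mathcal R_K$ put $\chi_y=\partial_y\log(u_y/r_y)$, and define
$$\Lambda_K=\inf_{r\in\mathcal R_K}\ \operatorname*{ess\,sup}_{0<y<1}\ \max_{0\le t\le1}\frac{|\widetilde{\chi_y}(t)|}{\pi\rho_y(t)}.$$

For instance, $\Lambda_0$ is the supremum of $|(\rho_y\cot\pi F_y)^\sim|/\rho_y$. The sequence $(\Lambda_K)$ is nonincreasing. If $r(y,t)$ is a polynomial close to $u$ in $C^2$, then $\partial_t\chi_y$ is uniformly small. By (2.4), this shows that $\Lambda_K\to0$.

**Theorem 3.2.** *Let $\mu$ be as above.*

*(a) If $\Lambda_K<1$, then for all large $n$ there is a zigzag with $n+1+K$ laps that has the moments $\gamma_i(j)$ for all $i\ge0$ and $j\le n$. Hence $n+1\le V_n^*(\mu)\le n+1+K$ for all large $n$.*

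*(b) Conversely, if $\Lambda_K>1$, then $\liminf_n\,(V_n^*(\mu)-n)\ge K+2$.*

*(c) There is a constant $C_\mu$ such that, for all $n$,*
$$n-C_\mu\le V_n(\mu)\le V_n^*(\mu)\le n+C_\mu.$$
*If no $\Lambda_K$ equals $1$, then $V_n^*(\mu)-n\to1+\kappa$, where $\kappa=\#\{K:\Lambda_K>1\}$.*

**Proof. Part (a).** Choose $r\in\mathcal R_K$, a number $\Lambda<1$, and a set $Y\subset(0,1)$ of full measure on which $r$ is differentiable and $|\widetilde{\chi_y}|\le\Lambda\pi\rho_y$.

Write $n+1+K=2m-p$ with $p\in\{0,1\}$. For $0<y<1$, apply Lemma 2.3 to $F_y$ and $r_y$. This gives sets $E_y=\bigcup_k[a_k(y),b_k(y)]$ with the same moments as $F_y$ up to degree $n$. Constant factors do not affect orthogonal polynomials, so we may use the weights
$$W_y^\pm=t^{\mp p}e^{\pm HF_y}\,u_y/r_y,\qquad\text{for which}\qquad\partial_y\log W_y^\pm=\pm(H\rho_y\pm\chi_y).$$
We show that the sets $E_y$ increase with $y$ when $n$ is large.

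*Step 1: the velocity of an endpoint.* The moments of $W_y^\pm$ are locally Lipschitz in $y\in(0,1)$, and for $y\in Y$ they may be differentiated under the integral sign. Hence $a_k$ and $b_k$ are locally Lipschitz, and differentiable on $Y$.

We follow Markov's computation [17, Section 6.12]. Let $W$ be one of the two weights and $B$ its monic orthogonal polynomial. Let $s$ be a zero of $B$, with Gauss weight $\lambda$. Differentiate the relation $\int BPW=0$ for a fixed polynomial $P$ of lower degree, and then take $P=B/(t-s)$. Gauss quadrature and the identity $\dot B(s)=-B'(s)\dot s$ give
$$\lambda B'(s)^2\,\dot s=\int\frac{B^2}{t-s}\,\dot W\,dt=\int(\partial_y\log W)[t,s]\,B^2W\,dt.$$
The second equality uses $\int B^2W/(t-s)\,dt=0$.

Let $\sigma^\pm_{n,y}$ be the probability measure proportional to $B^2W\,dt$ for $W=W_y^\pm$. To obtain $\dot b_k>0$ for all $k$ and $\dot a_k<0$ for $k>p$, it suffices to prove
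$$\int(H\rho_y\pm\chi_y)[t,s]\,d\sigma^\pm_{n,y}(t)>0,\qquad y\in Y,\quad0<s<1. \tag{3.1}$$

*Step 2: (3.1) holds for large $n$.* By (2.5),
$$(H\rho_y)'(t)=\frac{\rho_y(t)}{t(1-t)}+\rho_y'(t)\log\frac t{1-t}-\int_0^1\partial_t\rho_y[t,s]\,ds.$$
This is a continuous map of $(y,t)\in[0,1]^2$ into $(-\infty,+\infty]$. By Fatou's lemma,
$$D(y,t,s):=\int_0^1(H\rho_y)'\big(s+\tau(t-s)\big)\,d\tau$$
is lower semicontinuous and bounded below on $[0,1]^3$. It equals $(H\rho_y)[t,s]$ for $t,s\in(0,1)$, and it equals $+\infty$ for $s\in\{0,1\}$.

Suppose that (3.1) fails, with a fixed sign, at points $(y_n,s_n)$ for infinitely many $n$. The derivatives $\dot r_y$ are bounded in a finite-dimensional space. So we may assume that $y_n\to y_*$, $s_n\to s_*$, and $\chi_{y_n}\to\chi_*$ in $C^1[0,1]$, and also that $p$ is constant. Then $|\widetilde{\chi_*}|\le\Lambda\pi\rho_{y_*}$.

By (2.5), $HF_y=F_y\log\frac t{1-t}+O(1)$ uniformly in $y$ and $t$. Hence Lemma 2.4 applies to the weights $W^\pm_{y_n}$, even if $y_*$ is $0$ or $1$, and $\sigma^\pm_{n,y_n}\to\omega$. By lower semicontinuity, the lower limit of the left side of (3.1) is at least
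$$\int\big(D(y_*,t,s_*)\pm\chi_*[t,s_*]\big)\,d\omega(t).$$
This is $+\infty$ if $s_*\in\{0,1\}$. Otherwise, by (2.4) and the inversion formula, it equals
$$\frac{\pi\rho_{y_*}(s_*)\pm\widetilde{\chi_*}(s_*)}{\sqrt{s_*(1-s_*)}}>0.$$
In both cases we have a contradiction.

*Step 3: the trajectory.* For large $n$, each $b_k$ is thus strictly increasing, and each $a_k$ with $k>p$ is strictly decreasing. The measure $|E_y|=\int F_y$ tends to $0$ as $y\to0$ and to $1$ as $y\to1$. Hence $a_k(0+)=b_k(0+)$, and the intervals $[a_k(1-),b_k(1-)]$ tile $[0,1]$.

The inverses of these $2m-p$ monotone functions therefore join into a zigzag $x$ with $\{x\le y\}=E_y$. It satisfies (2.2). The bound $V_n^*\ge n+1$ follows from (2.1) and (2.3).

**Part (b).** Suppose that $\liminf(V_n^*-n)<K+2$. We prove that $\Lambda_K\le1$.

Along a sequence of $n$ there are trajectories $x_n$ satisfying (2.2) with $\sup_n(\operatorname{Var}(x_n)-n-1)<K+1$. By (2.1), (2.3) and Fatou's lemma, we may pass to a subsequence along which $N_{x_n}(y_0)\le n+1+K$ for a fixed level $y_0\in(0,1)$.

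*Step 1: the leading harmonic.* Extend $1_{\{x_n\le y\}}-F_y$ from $0<\theta<\pi$ to an odd function on the circle. By (2.2), it is orthogonal to $\sin j\theta$ for $j\le n+1$. So on $(0,\pi)$,
$$1_{\{x_n\le y\}}-F_y=\frac2\pi\operatorname{Im}\big(\zeta^{n+2}c_{n,y}\big), \tag{3.2}$$
where the functions $c_{n,y}$ are bounded in $H^2$ and have real Taylor coefficients. By (2.2) with $j=0$, we have $\|c_{n,y}-c_{n,y'}\|^2=O(|y-y'|)$ uniformly in $n$. After passing to a further subsequence, $c_{n,y}\to c_y$ weakly for every $y$.

By (3.2), we have the following weak limits on $(0,\pi)$:
$$1_{\{x_n\le y\}}\to F_y,\qquad\mathrm i\pi\zeta^{-n-2}\,1_{\{x_n\le y\}}\to c_y.$$
Since sublevel sets are nested, it follows that
$$|c_{y'}-c_y|\le\pi(F_{y'}-F_y)\quad\text{a.e.},\qquad y<y'. \tag{3.3}$$

Next let $\alpha\in\mathbb R$, $\beta\in[0,1]$ and $\phi=(n+2)\theta+\alpha$. Then
$$1_{\{x_n\le y\}}\cos\phi\le1_{\{x_n\le y\}}\cos\pi\beta+(\cos\phi-\cos\pi\beta)^+.$$
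Taking weak limits for all rational $\alpha$ and $\beta$ gives $|c_y|\le\sin\pi\beta+\pi(F_y-\beta)\cos\pi\beta$ a.e. Letting $\beta\to F_y(t)$, we get $|c_y|\le\sin\pi F_y$.

Let $O_y$ be the outer function with $|O_y|=\sin\pi F_y$ and $O_y(0)>0$. It has real coefficients and is continuous and nonzero on the closed disc. Then $S_y:=c_y/O_y$ lies in the closed unit ball of $H^\infty$.

*Step 2: if $N_{x_n}(y)\le n+1+k$ for infinitely many $n$, then $S_y$ is a Blaschke product of degree at most $k$.* Suppose not. By Proposition 2.1(d), there is a function $S$, continuous on the closed disc, that has the same first $k+1$ Taylor coefficients as $S_y$ and has norm $\nu<1$. By uniqueness its coefficients are real.

For $\eta>0$ put $S^\eta=((1-\zeta^2)/2)^\eta S$. This function has norm at most $\nu$ and vanishes at $\pm1$. On $(0,\pi)$ define
$$w_n=-\mathrm i\,\zeta^{n+2}S^\eta\,\frac{O_y}{|O_y|},\qquad G_n=F_y+\frac2\pi\sum_{l\ge1}\frac{\sin(\pi lF_y)}{l}\operatorname{Re}w_n^l.$$
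Thus $G_n$ is the harmonic measure, at the point $w_n$, of the arc $\{e^{\mathrm i\phi}:|\phi|<\pi F_y\}$. Since $|w_n|\le\nu$, we have $\delta\le G_n\le1-\delta$ for some $\delta>0$ independent of $n$ and $\eta$.

Let $q_n$ separate the level $y$ for $x_n$, with $\deg q_n\le n+1+k$. Then $Q_n=q_n\sin\theta$ is a sine polynomial of degree at most $n+2+k$. Normalize it by $\int_0^\pi|Q_n|\,d\theta=1$. By (3.2),
$$\delta\le\int_0^\pi Q_n\big(1_{\{x_n\le y\}}-G_n\big)d\theta=\frac2\pi\int_0^\pi Q_n\operatorname{Im}\big(\zeta^{n+2}(c_{n,y}-S^\eta O_y)\big)d\theta-\sum_{l\ge2}\operatorname{Re}\int_0^\pi Q_n\zeta^{l(n+2)}g_l\,d\theta.$$
Here the functions $g_l$ are continuous and independent of $n$. They satisfy $|g_l|\le\nu^l$ and vanish at $0$ and $\pi$.

Extended by zero, each $g_l$ is a uniform limit of trigonometric polynomials. The functions $Q_n\zeta^{l(n+2)}$ are bounded in $L_1$, and for $l\ge2$ all their frequencies are at least $n+2-k$. So the sum tends to $0$ as $n\to\infty$.

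The remaining integral is bounded by the sum of the moduli of the first $k+1$ Taylor coefficients of $c_{n,y}-S^\eta O_y$. This tends to $0$ when first $n\to\infty$ and then $\eta\to0$. We obtain $\delta\le0$, a contradiction.

*Step 3: the phase.* Fatou's lemma, applied along the final subsequence, gives $\liminf_n(N_{x_n}(y)-n)<\infty$ for almost every $y$. So $S_y$ is a finite Blaschke product for almost every $y$, and $S_{y_0}$ has degree $d\le K$.

By (3.3) and (2.4), the map $y\mapsto S_y$ is locally Lipschitz from $(0,1)$ to $H^\infty$. Hence every $S_y$ is continuous on the closed disc and unimodular on the circle, and its winding number does not depend on $y$. Thus every $S_y$ is a Blaschke product of degree $d$ with real coefficients.

Let $\alpha_1,\dots,\alpha_d$ be its zeros, and put $r_y=\prod_j|1-\alpha_j\zeta|^2$. This is a positive polynomial in $t$ of degree at most $d$, and it depends continuously on $y$. With a fixed sign,
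$$S_y=\pm\zeta^d\exp\big(-\mathrm i\,\widetilde{\log r_y}\big),\qquad c_y=\pm\zeta^d\sin(\pi F_y)\,e^{\mathrm i\vartheta_y},\qquad\vartheta_y=\big(\log(u_y/r_y)\big)^\sim. \tag{3.4}$$
By continuity, (3.3) now holds at every $\theta$. For fixed $\theta$ and almost every $y$ it gives
$$\pi^2\rho_y^2\cos^2\pi F_y+\dot\vartheta_y^2\sin^2\pi F_y=|\dot c_y|^2\le\pi^2\rho_y^2.$$
Hence $|\dot\vartheta_y|\le\pi\rho_y$, and so
$$|\vartheta_{y'}-\vartheta_y|\le\pi(F_{y'}-F_y),\qquad y<y'. \tag{3.5}$$

It remains to check that $r\in\mathcal R_K$. By (3.5) and (2.4), the map $y\mapsto\widetilde{\log r_y}$ is Lipschitz on all of $(0,1)$ in the uniform norm. So $S_y$ extends to $y\in[0,1]$ as a continuous path of Blaschke products of degree $d$, and $r_y$ remains positive at both ends.

Moreover, the power sums of the $\alpha_j$ are fixed multiples of the Fourier coefficients of $\widetilde{\log r_y}$. By Newton's identities, $y\mapsto r_y$ is Lipschitz. Differentiating (3.5) now gives $|\widetilde{\chi_y}|\le\pi\rho_y$ for almost every $y$. Hence $\Lambda_K\le1$.

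**Part (c).** Since $\Lambda_K\to0$ and $V_n^*$ is nondecreasing in $n$, the upper bound follows from (a).

For the lower bound, let $x$ be admissible for $V_n$. Apply Lemma 2.2 with $k=\lceil C_1/\sqrt{y(1-y)}\,\rceil$ and $l=n-k$. This gives
$$N_x(y)\ge n-1-\frac{C_1}{\sqrt{y(1-y)}},$$
an inequality that is trivial when $l\le0$. By (2.1), $\operatorname{Var}(x)\ge n-1-\pi C_1$.

The last assertion follows from (a) with $K=\kappa$ and, if $\kappa\ge1$, from (b) with $K=\kappa-1$. ∎

**Remark 3.3.** The excess $V_n^*-n$ has no bound independent of $\mu$, even asymptotically. First note that any positive $C^2$ functions $w_1,\dots,w_L$ on $[0,1]$ with sum $1$ arise as $w_l=F_{l/L}-F_{(l-1)/L}$. Indeed, for small $\eta>0$ take
$$\rho(x,t)=\eta+\sum_{l=1}^L\big(w_l(t)-\eta/L\big)\beta_l(x), \tag{3.6}$$
where $\beta_l$ is a smooth probability density supported in $((l-1)/L,l/L)$.

So, for an integer $M$ and a small $\varepsilon>0$, we may arrange that
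$$F_{1/3}=\varepsilon,\qquad\sin\pi F_{2/3}=e^{2+\cos M\theta}\sin\pi\varepsilon,\qquad F_{2/3}\le\frac1{4\pi}.$$
Suppose that $\Lambda_K\le1$, and choose $r\in\mathcal R_K$ with $|\widetilde{\chi_y}|\le2\pi\rho_y$. Integration over $1/3\le y\le2/3$ shows that $g=(\log(r_{2/3}/r_{1/3}))^\sim$ is within $1/2$ of $\sin M\theta$. Hence the variation of $g$ on $[0,\pi]$ is at least $M-1$.

On the other hand, by the Fejér–Riesz factorization, each function $K\theta-\widetilde{\log r_y}$ is the argument of a Blaschke product of degree $K$. It is therefore increasing, with variation $K\pi$ on $[0,\pi]$. So the variation of $g$ is at most $2\pi K$. Consequently $\Lambda_K>1$ whenever $2\pi K<M-1$.

**Example 3.4.** Let $\mu$ be Lebesgue measure on $[0,1]^2$. Then $F_y=y$ and $u=1$, and we take $r=1$. The function $H\rho_y=\log\frac t{1-t}$ is increasing, so (3.1) holds for every $n$. Hence
$$V_n^*(\mu)=n+1,\qquad n=0,1,2,\dots.$$
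The weights $W_y^\pm$ are Jacobi weights. With $n+1=2m-p$, the rising and falling laps of the optimal zigzag lie respectively on the algebraic curves
$$P_m^{(-x,\,x-p)}(2t-1)=0\qquad\text{and}\qquad P_{m-p}^{(x,\,p-x)}(2t-1)=0.$$
For $n=0$ and $n=1$ we get $x=t$ and $x=|2t-1|$. For $n=2$ the zigzag is the segment $x=2-3t$ over $[1/3,2/3]$, together with two arcs of the ellipse
$$6t^2-4(x+1)t+x(x+1)=0.$$
One checks directly that $b_1^j+b_2^j-a_2^j=y$ for $j=1,2,3$, which is (2.2).

### 3.1 A more general case

The construction also applies to many singular measures. Let $\mu$ be as in Theorem 3.2, and let $G:[0,1]\to[0,1]$ be nondecreasing. Let $\mu^G$ be the image of $\mu$ under $(x,t)\mapsto(G(x),t)$, and put $d=G(1-)-G(0+)$.

If a zigzag $x$ with $N$ laps is admissible for $V_n^*(\mu)$, then $G\circ x$ is admissible for $V_n^*(\mu^G)$ and has variation $Nd$. Conversely, (2.3) applies to $\mu^G$ at every level between $G(0+)$ and $G(1-)$. Thus, for a constant $C'_\mu$,
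$$(n+1)\,d\le V_n^*(\mu^G)\le(n+C'_\mu)\,d.$$

By Example 3.4, every product measure $\lambda(dx)\,dt$ therefore has $V_n^*=(n+1)\operatorname{diam}(\operatorname{supp}\lambda)$.

By (3.6), the result also covers relaxed controls $\psi(\cdot|t)=\sum_{l=1}^Lw_l(t)\delta_{v_l}$ with $v_1<\dots<v_L$ and positive $C^2$ weights. For these, (2.2) is met by an ordinary control that switches only between neighbouring values, at most $(L-1)(n+C'_\mu)$ times. Any such control needs at least $(L-1)(n+1)$ switches.

### 3.2 Discussion

Theorem 3.2 describes how moment relaxations separate a diffuse measure from trajectories. Suppose that the admissible trajectories have variation at most $L$, as happens for the state of a control system with bounded velocity. Then the moments of a positive $C^2$ density exclude all of them at degree $L+O(1)$. With no further information on the trajectories, no degree smaller than $L-O(1)$ does so, even when all powers of $x$ are available.

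Several questions remain open. We have not determined the limit of $V_n^*-n$ when some $\Lambda_K$ equals $1$, and we do not know whether $V_n-n$ converges. The lower bound in Theorem 3.2(c) holds for every density bounded above and away from zero, but our upper bound uses smoothness. Finally, for a state $x\in[0,1]^q$ the theorem applies to each marginal in $(x_k,t)$ that has a positive $C^2$ density, but it does not address the mixed moments of several coordinates.
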